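# Optimal Stopping Under Model Uncertainty: Exact Conditions for Optimal Models and Optimal Stopping Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $R(v)=\operatorname{ess\,sup}_{P\in\mathcal P}\operatorname{ess\,sup}_{\tau\ge v}E^P[Y(\tau)\mid\mathcal F_v]$, where $\mathcal P$ is a class of equivalent probability measures and $Y$ is a non-negative reward family, upper semicontinuous in expectation. We prove that every such bounded reward has a model in $\mathcal P$ that is optimal at all stopping times if and only if $\mathcal P$ is time consistent and every bounded random variable attains its upper expectation on $\mathcal P$. For closed convex classes this means stability under pasting and weak compactness, and the result extends to rewards that are uniformly integrable over models and stopping times. We also characterize the classes for which the first contact time of $R$ and $Y$ is optimal for all these rewards. For stable classes with continuous densities, we characterize those for which some stopping time is always optimal. In particular, for the martingale measures of an incomplete market with a continuous filtration, an optimal stopping time exists whenever the value is finite, although the first contact time can pay nothing.

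## 1. Introduction

In an optimal stopping problem, an agent observes a random reward and decides when to collect it. If the law of the reward is known, mild regularity ensures that it is optimal to stop when the reward first meets its Snell envelope. If the law is only known to lie in a class $\mathcal P$, as for the seller of an American option in an incomplete market, one is led to the best-case problem

$$R(v)=\operatorname*{ess\,sup}_{P\in\mathcal P}\ \operatorname*{ess\,sup}_{\tau\in\mathcal S_v}E^P[Y(\tau)\mid\mathcal F_v].\tag{1.1}$$

Here both a stopping time and a model have to be found.

This problem was studied by Zamfirescu [18], Karatzas and Zamfirescu [14, 15] and Delbaen [7]. Bayraktar and Yao [2] obtained an optimal stopping time for stable classes and right-continuous rewards, under a left-continuity condition that is uniform over the class. They also found an optimal prior for certain families of $g$-expectations. For Lipschitz drivers, right-continuity of the reward was removed by Grigorova *et al.* [11]; see also [5]. Non-dominated classes are treated in [8], and certain time-inconsistent ones in [3]. The existence results in these works rest on sufficient conditions.

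Our starting point is the paper of Arharas, Bouhadou, Hilbert and Ouknine [1], which treats (1.1) for families of random variables indexed by stopping times, following Kobylanski and Quenez [16]. Let $U(v)$ be the first time after $v$ at which $R=Y$. The main result of that paper, [1, Theorem 5.2], gives a model $P^*\in\mathcal P$ such that

$$R(v)=E^{P^*}[Y(U(v))\mid\mathcal F_v]\quad\text{for every stopping time }v.\tag{1.2}$$

It assumes that the densities form an $L^0$-convex set, that their stochastic logarithms form a stable subspace of square-integrable martingales, and that the reward is upper semicontinuous in expectation with a uniform second moment bound. Each of the first two assumptions forces $\mathcal P$ to consist of one measure (Remark 6.1). It is therefore natural to ask for which classes (1.2) holds.

We answer this question, and two related ones, by necessary and sufficient conditions. The models are equivalent. The rewards are *regular*: non-negative, upper semicontinuous in expectation under each model, and uniformly integrable over models and stopping times.

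1. **Optimal models** (Theorem 6.1, our main result). For an arbitrary class, (1.2) holds for all bounded regular rewards if and only if the class is time consistent and every bounded random variable attains its upper expectation on it. For a closed convex class, (1.2) holds for all regular rewards if and only if the class is stable under pasting and weakly compact.
2. **The first contact time** (Theorem 4.1). For an arbitrary class, $U(v)$ is optimal for all regular rewards and all $v$ if and only if the class is time consistent and no countable concatenation of models loses mass.
3. **Optimal stopping times** (Theorem 5.1). For a stable class with continuous densities, all regular rewards have an optimal stopping time if and only if the densities are uniformly integrable up to the first time at which the accumulated ambiguity becomes infinite. Nothing is required after that time.

To our knowledge these characterizations are new. The three conditions are different, and the last is not monotone in the class. If the drift of a Brownian motion on $[0,1]$ is known to satisfy $|\theta_t|\le 1/(1-t)$, some bounded regular reward has no optimal stopping time. If nothing is known about the drift, every regular reward has one.

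We use the approximation method of Maingueneau [17] and El Karoui [9], in the form given in [16, 1], and Delbaen's description of time consistency [7]. James' theorem enters as it does in the theory of risk measures [6, 13]. For finite robust Markov decision processes, a related characterization of rectangularity by uniformly optimal policies is given in [10]. The third result needs a different idea. When the ambiguity is infinite, a model can be modified, at almost no cost, so as to concentrate on a very rare event. The stopper can then read from the path which nearly optimal stopping time to use.

This applies to American options. Their superhedging price is given by (1.1), with $\mathcal P$ the equivalent local martingale measures; see Bouhadou, Fakhouri and Ouknine [4] for irregular payoffs. When all martingales of the filtration are continuous, Theorem 5.2 shows that the supremum over exercise times is attained, provided that it is finite and the payoff is upper semicontinuous in expectation under one martingale measure. Yet in every such incomplete market, the first contact time fails for some bounded regular payoff.

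Section 2 describes the setting and Section 3 collects the properties of the value family. Sections 4, 5 and 6 treat the first contact time, optimal stopping times and optimal models.

## 2. Setting and formulation of the problem

Let $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},Q)$ satisfy the usual conditions, with $\mathcal F=\mathcal F_T$ and $\mathcal F_0$ trivial. Relations between random variables hold almost surely. We write $\mathcal S$ for the stopping times with values in $[0,T]$, $\mathcal S_v$ for those $\tau\ge v$, and $\mathcal S_{v^+}$ for those $\tau\in\mathcal S_v$ with $\tau>v$ on $\{v<T\}$.

Let $\mathcal P$ be a set of probability measures equivalent to $Q$, with $Q\in\mathcal P$. The right-continuous density process of $P$ is $Z^P$. Identifying measures with densities, we let $\overline{\mathcal P}$ be the closed convex hull of $\mathcal P$ in $L^1(Q)$. The weak topology is $\sigma(L^1,L^\infty)$. For $\xi$ bounded below, put

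$$\widehat E_v[\xi]=\operatorname*{ess\,sup}_{P\in\mathcal P}E^P[\xi\mid\mathcal F_v],\qquad \widehat E=\widehat E_0 .$$

By the Hahn–Banach theorem, a probability $P\ll Q$ belongs to $\overline{\mathcal P}$ if and only if $E^P\le\widehat E$ on $L^\infty$. Applying this to $\mathbf 1_G(\xi-\widehat E_v[\xi])$ with $G\in\mathcal F_v$, and truncating if $\xi$ is unbounded, gives

$$E^P[\xi\mid\mathcal F_v]\le\widehat E_v[\xi]\quad P\text{-a.s., for all }P\in\overline{\mathcal P}.\tag{2.1}$$

The *pasting* $P\otimes_\sigma P'$ at $\sigma\in\mathcal S$ is the measure with density $Z^P_\sigma Z^{P'}_T/Z^{P'}_\sigma$. A class closed under pasting is called *stable*. Given $0=\sigma_0\le\sigma_1\le\cdots$ in $\mathcal S$ and $P_1,P_2,\ldots$ in $\mathcal P$, set

$$D_n=\prod_{k=1}^n\frac{Z^{P_k}_{\sigma_k}}{Z^{P_k}_{\sigma_{k-1}}},\qquad D_\infty=\lim_n D_n.\tag{2.2}$$

The limit exists because $(D_n,\mathcal F_{\sigma_n})$ is a positive $Q$-martingale. We call $D_n\cdot Q$ a *finite concatenation* and $D_\infty\cdot Q$ a *countable concatenation*. The finite concatenations form the smallest stable class containing $\mathcal P$, denoted by $\mathcal P^f$.

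**Definition 2.1.** The class $\mathcal P$ is *consistent* if $\mathcal P^f\subset\overline{\mathcal P}$. It is *countably consistent* if, in addition, every countable concatenation has mass one.

If $\mathcal P$ is consistent and $E^Q[D_\infty]=1$, then $D_n\to D_\infty$ in $L^1$ by Scheffé's lemma. Hence $D_\infty\cdot Q$ belongs to $\overline{\mathcal P}$ and has density $D_n$ on $\mathcal F_{\sigma_n}$.

**Definition 2.2.** A family $Y=(Y(\tau),\tau\in\mathcal S)$ is *admissible* if each $Y(\tau)$ is non-negative and $\mathcal F_\tau$-measurable, and $Y(\tau)=Y(\tau')$ on $\{\tau=\tau'\}$. It is *upper semicontinuous in expectation (USCE) under $P$* if $\limsup_nE^P[Y(\tau_n)]\le E^P[Y(\tau)]$ whenever $\tau_n\uparrow\tau$ or $\tau_n\downarrow\tau$.

A *regular reward* is an admissible family that is USCE under every $P\in\mathcal P$ and satisfies

$$\lim_{c\to\infty}\ \sup_{\tau\in\mathcal S}\widehat E[(Y(\tau)-c)^+]=0.\tag{2.3}$$

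A *test reward* is a family $Y(\tau)=Y_\tau$ given by a bounded non-negative optional process with upper semicontinuous paths.

Test rewards are regular, by Fatou's lemma. Condition (2.3) holds if $\sup_\tau\widehat E[Y(\tau)^p]<\infty$ for some $p>1$. By (2.1) and (2.3), $E^P[Y(\tau)\wedge c]\to E^P[Y(\tau)]$ uniformly in $\tau\in\mathcal S$ and $P\in\overline{\mathcal P}$. A regular reward is therefore USCE under every $P\in\overline{\mathcal P}$, and $P\mapsto E^P[Y(\tau)]$ is weakly continuous on $\overline{\mathcal P}$.

The value family $R$ is defined by (1.1), and $R^+$ by the same formula with $\mathcal S_{v^+}$ in place of $\mathcal S_v$. A stopping time $\tau\in\mathcal S_v$ is *optimal at $v$* if $\widehat E_v[Y(\tau)]=R(v)$.

**Remark 2.1.** If $\mathcal P$ is consistent, replacing it by $\mathcal P^f$ does not change $\overline{\mathcal P}$, $\widehat E_v$, $R$ or the regular rewards. It does not change the countable concatenations either, as one sees by refining the sequence $(\sigma_n)$. In statements about these objects, a consistent class may thus be assumed stable.

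## 3. First properties of the value family

For any class $\mathcal P$, the family $R$ is admissible and $R(T)=Y(T)$. Moreover $R=Y\vee R^+$, as is seen by replacing $\tau\in\mathcal S_v$ with $T$ on $\{\tau=v\}$. For $\alpha\in(0,1]$, define

$$U^\alpha(v)=\operatorname{ess\,inf}\{\tau\in\mathcal S_v:\alpha R(\tau)\le Y(\tau)\},\qquad U(v)=U^1(v).$$

The set in braces contains $T$ and is closed under minima. So $U^\alpha(v)$ is a stopping time and the limit of a decreasing sequence from this set. It is non-decreasing in $\alpha$ and in $v$. For $\tau\in\mathcal S_v$, the time equal to $\tau$ on $\{\alpha R(\tau)\le Y(\tau)\}$ and to $T$ elsewhere belongs to the set. Hence

$$Y(\tau)<\alpha R(\tau)\quad\text{on }\{\tau<U^\alpha(v)\}.\tag{3.1}$$

We write $\mathcal P_v=\{P\in\mathcal P:P=Q\text{ on }\mathcal F_v\}$. The next three propositions are essentially known [7, 16, 1]. We prove them under our hypotheses.

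**Proposition 3.1.** *Let $\mathcal P$ be stable, $Y$ admissible with $R(0)<\infty$, $v\le\sigma$ in $\mathcal S$, and $\xi$ bounded below.*

(a) *$\widehat E_v[\widehat E_\sigma[\xi]]=\widehat E_v[\xi]$ and $\widehat E_v[R(\sigma)]\le R(v)$.*

(b) *For $P\in\mathcal P$ and $G\in\mathcal F_\sigma$,*
$$E^P[\widehat E_\sigma[\xi]]=\sup_{P'\in\mathcal P}E^{P\otimes_\sigma P'}[\xi],\qquad E^Q[R^+(\sigma)\mathbf 1_G]=\sup_{P'\in\mathcal P_\sigma,\ \tau\in\mathcal S_{\sigma^+}}E^{P'}[Y(\tau)\mathbf 1_G].$$

(c) *If $\tau_n\downarrow v$, then $\liminf_nR(\tau_n)\ge R^+(v)$.*

*Proof.* Let $G\in\mathcal F_\sigma$, and paste $P$ and $P'$ at $\sigma\mathbf 1_G+T\mathbf 1_{G^c}$. Given $\mathcal F_\sigma$, the result has the conditional expectations of $P'$ on $G$ and of $P$ on $G^c$. The families defining $\widehat E_\sigma[\xi]$, $R(\sigma)$ and $R^+(\sigma)$ are therefore directed upwards, and each essential supremum is an increasing limit. Now (a) and (b) follow by monotone convergence from
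$$E^P\big[E^{P'}[\xi\mid\mathcal F_\sigma]\mid\mathcal F_v\big]=E^{P\otimes_\sigma P'}[\xi\mid\mathcal F_v].$$

For (c), let $P\in\mathcal P$ and $\tau\in\mathcal S_{v^+}$. Then $R(\tau_n)\ge\mathbf 1_{\{\tau_n\le\tau\}}E^P[Y(\tau)\mid\mathcal F_{\tau_n}]$, and the right-hand side tends to $E^P[Y(\tau)\mid\mathcal F_v]$. ∎

**Proposition 3.2.** *A class $\mathcal P$ is consistent if and only if it is time consistent, in the sense that $\widehat E[\widehat E_v[\xi]]\le\widehat E[\xi]$ for all $v\in\mathcal S$ and $\xi\in L^\infty$. In that case $\{P\in\overline{\mathcal P}:P\sim Q\}$ is stable.*

*Proof.* Necessity follows from Remark 2.1 and Proposition 3.1(a). Conversely, assume the inequality, and let $P,P'\in\overline{\mathcal P}$ be equivalent to $Q$. By (2.1), $E^{P\otimes_vP'}[\xi]\le\widehat E[\widehat E_v[\xi]]\le\widehat E[\xi]$ for all $\xi\in L^\infty$, so $P\otimes_vP'\in\overline{\mathcal P}$. The equivalent members of $\overline{\mathcal P}$ thus form a stable class, which contains $\mathcal P^f$. ∎

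**Proposition 3.3.** *Let $\mathcal P$ be stable, and let $Y$ be admissible and USCE under $Q$, with $R(0)<\infty$. Let $v\in\mathcal S$.*

(a) *$\alpha R(U^\alpha(v))\le Y(U^\alpha(v))$ for $\alpha\in(0,1]$. In particular $R(U(v))=Y(U(v))$.*

(b) *If $\alpha<1$ and $\theta\in\mathcal S$ satisfies $v\le\theta\le U^\alpha(v)$, then $\widehat E_v[R(\theta)]=R(v)$.*

(c) *$U^\alpha(v)\uparrow U(v)$ as $\alpha\uparrow1$.*

(d) *For $\tau\in\mathcal S_v$, $U(\tau)=U(v)$ on $\{\tau\le U(v)\}$. For $\sigma,\tau\in\mathcal S$, $U(\sigma)=U(\tau)$ on $\{\sigma=\tau\}$.*

*Proof.* (a) Put $u=U^\alpha(v)$ and $G=\{\alpha R(u)>Y(u)\}$. Then $R(u)=R^+(u)$ on $G$. Take $\tau_n\downarrow u$ with $\alpha R(\tau_n)\le Y(\tau_n)$. We use Proposition 3.1(c), Fatou's lemma, and the USCE property along $\tau_n\mathbf 1_G+u\mathbf 1_{G^c}$ to get
$$\alpha E^Q[R(u)\mathbf 1_G]\le\liminf_nE^Q[Y(\tau_n)\mathbf 1_G]\le E^Q[Y(u)\mathbf 1_G]<\infty.$$
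Hence $Q(G)=0$.

(b) For $\tau\in\mathcal S_v$, (3.1) gives $Y(\tau)\le\alpha R(\tau)+(1-\alpha)R(\tau\vee u)$. Since $\tau\vee u\ge\theta$, Proposition 3.1(a) yields $R(v)\le\alpha R(v)+(1-\alpha)\widehat E_v[R(\theta)]$. As $R(v)<\infty$, the claim follows.

(c) Let $u^*=\lim_{\alpha\uparrow1}U^\alpha(v)\le U(v)$. By (a) and Proposition 3.1(a), $\alpha E^Q[R(u^*)]\le E^Q[Y(U^\alpha(v))]$. In the limit, $E^Q[R(u^*)]\le E^Q[Y(u^*)]$. So $R(u^*)=Y(u^*)$, and $U(v)\le u^*$.

(d) We know that $U(\tau)\ge U(v)$. On $\{\tau\le U(v)\}$, the families $R$ and $Y$ agree at $\tau\vee U(v)$, so (3.1) gives the reverse inequality there. For the second assertion take $v=\sigma\wedge\tau$. ∎

The following rewards will show that our conditions are necessary. Whenever they are positive, it pays to wait.

**Proposition 3.4.** *Let $\sigma_0\le\sigma_1\le\cdots$ be in $\mathcal S$. Let $x_k$ be $\mathcal F_{\sigma_k}$-measurable, with $0\le x_k\le1$, $x_k\le\widehat E_{\sigma_k}[x_{k+1}]$ and $x_k\to0$. Put $\lambda_k=(k+1)/(k+2)$. Then*
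$$Y_t=\sup_{k\ge0}\lambda_kx_k\mathbf 1_{\{t=\sigma_k\}}$$
*is a test reward, $R(\sigma_0)\ge x_0/2$, and $R(\tau)>Y(\tau)$ on $\{Y(\tau)>0\}$ for every $\tau\in\mathcal S$.*

*Proof.* The process is optional. Its paths are upper semicontinuous, because $\{t:Y_t\ge c\}$ is finite for $c>0$. Also $R(\sigma_0)\ge Y(\sigma_0)\ge x_0/2$. On $\{Y(\tau)>0\}$ there is a $k$ with $\tau=\sigma_k$ and $Y(\tau)=\lambda_kx_k$. For this $k$,
$$R(\tau)=R(\sigma_k)\ge\widehat E_{\sigma_k}[Y(\sigma_{k+1})]\ge\lambda_{k+1}x_k>Y(\tau).\qquad∎$$

## 4. Optimality of the first contact time

The difficulty in letting $\alpha\uparrow1$ in Proposition 3.3(b) is that the nearly optimal model depends on $\alpha$. We deal with it by concatenating these models. We say that a concatenation (2.2) is *on $[v,\rho]$* if $P_1=Q$, $\sigma_1=v$ and $\sigma_n\le\rho$ for all $n$.

**Proposition 4.1.** *Let $\mathcal P$ be stable, $Y$ admissible with $R(0)<\infty$, and $v\le\rho$ in $\mathcal S$. Suppose that every countable concatenation on $[v,\rho]$ is a probability measure under which $Y$ is USCE. Then*
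$$\widehat E_v[R(U(v)\wedge\rho)]=R(v).$$

*Proof.* The measure $Q$ is such a concatenation, so Proposition 3.3 applies. Put $\sigma_1=v$ and, for $n\ge2$, $\alpha_n=1-1/n$ and $\sigma_n=U^{\alpha_n}(v)\wedge\rho$. Then $\sigma_n\uparrow\theta:=U(v)\wedge\rho$. Since $\sigma_{n-1}\le\sigma_n\le U^{\alpha_n}(\sigma_{n-1})$, we have $\widehat E_{\sigma_{n-1}}[R(\sigma_n)]=R(\sigma_{n-1})$.

Fix $\varepsilon>0$ and set $P_1=Q$. By Proposition 3.1(b), we can choose $P_2,P_3,\ldots$ successively so that
$$E^Q[D_nR(\sigma_n)]\ge E^Q[D_{n-1}R(\sigma_{n-1})]-\varepsilon2^{-n}.$$
The probability $P=D_\infty\cdot Q$ lies in $\overline{\mathcal P}$, equals $Q$ on $\mathcal F_v$, and satisfies $E^P[R(\sigma_n)]\ge E^Q[R(v)]-\varepsilon$ for all $n$. Moreover,
$$\alpha_nR(\sigma_n)\le Y(\sigma_n)+R(\theta)-Y(\theta).$$
Indeed, this follows from Proposition 3.3(a) on $\{U^{\alpha_n}(v)\le\rho\}$, while $\sigma_n=\theta$ on the complement. All terms are $P$-integrable by (2.1). Since $Y$ is USCE under $P$, letting $n\to\infty$ gives
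$$E^Q[R(v)]-\varepsilon\le E^P[R(\theta)]\le E^Q\big[\widehat E_v[R(\theta)]\big].$$
As $\varepsilon$ is arbitrary and $\widehat E_v[R(\theta)]\le R(v)$, the proof is complete. ∎

**Theorem 4.1** (Optimality of the first contact time). *For any class $\mathcal P$ as in Section 2, the following are equivalent.*

(i) *$\mathcal P$ is countably consistent.*

(ii) *For every regular reward and every $v\in\mathcal S$, $U(v)$ is optimal at $v$.*

(iii) *For every test reward, $U(0)$ is optimal at $0$.*

*If $\mathcal P$ is consistent but not countably consistent, some test reward satisfies $Y(U(0))=0<R(0)$.*

*Proof.* That (i) implies (ii) follows from Remark 2.1, Proposition 4.1 with $\rho=T$, and Proposition 3.3(a). Clearly (ii) implies (iii). The next two steps show that (iii) implies (i), and prove the last assertion.

*Step 1. Condition (iii) implies consistency.* Let $v\in\mathcal S$, $\lambda\in(0,1)$ and $\xi\in L^\infty$ with $\xi\ge1$. Put $\eta=\widehat E_v[\xi]$ and consider the test reward
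$$Y_t=\lambda\eta\mathbf 1_{\{t=v<T\}}+\xi\mathbf 1_{\{t=T\}}.$$
On $\{\tau<T\}$ we have $R(\tau)\ge\widehat E_\tau[\xi]>Y(\tau)$, so $U(0)=T$. By (iii),
$$\widehat E[\xi]=R(0)\ge\widehat E[Y(v)]\ge\lambda\widehat E[\eta].$$
Let $\lambda\uparrow1$. Adding constants removes the restriction $\xi\ge1$, and Proposition 3.2 applies.

*Step 2. Loss of mass.* Let $\mathcal P$ be consistent, and suppose that $E^Q[D_\infty]<1-\varepsilon$ for some concatenation and some $\varepsilon>0$. Replace $\sigma_n$ by $\sigma_{n\wedge\nu}$, where $\nu=\inf\{n:D_n\le\varepsilon\}$. This replaces $D_n$ by $D_{n\wedge\nu}$, whose limit is strictly positive and at most $D_\infty+\varepsilon$. So we may assume that $D_\infty>0$ and $E^Q[D_\infty]<1$. Define
$$x_n=1-\frac{E^Q[D_\infty\mid\mathcal F_{\sigma_n}]}{D_n}\in[0,1].$$
Then $x_0>0$, and $x_n\to0$ by martingale convergence. Since $(D_nx_n)$ is a $Q$-martingale, $x_n=E^{P_{n+1}}[x_{n+1}\mid\mathcal F_{\sigma_n}]$.

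The reward of Proposition 3.4 has $R(0)>0$. It satisfies $R(U(0))=Y(U(0))$ by Proposition 3.3(a), and this forces $Y(U(0))=0$. ∎

## 5. Existence of optimal stopping times

When the first contact time fails, another stopping time may still be optimal. In this section **$\mathcal P$ is stable and every $Z^P$ is continuous**. By passing to $\mathcal P^f$, this covers every consistent class on a Brownian filtration.

Write $Z^P=\mathcal E(H^P)$, where $\mathcal E$ is the stochastic exponential and $H^P$ is a continuous local $Q$-martingale starting at $0$. Put $A^P=\langle H^P\rangle$. We first construct a measure of the accumulated ambiguity.

**Proposition 5.1.** *There is a random measure $\Lambda$ on $[0,T]$, possibly infinite, with the following properties.*

(a) *$\Lambda$ is the increasing limit of measures $dA^n$, where each $A^n$ is a continuous adapted increasing process.*

(b) *For each $P\in\mathcal P$, almost surely, $A^P_t-A^P_s\le\Lambda(s,t]$ for all $s\le t$.*

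(c) *For $\sigma\le\tau$ in $\mathcal S$ and $K<\infty$,*
$$\inf_{P\in\mathcal P}Q\big(A^P_\tau-A^P_\sigma\le K<\Lambda(\sigma,\tau]\big)=0.$$

*In particular, $\Lambda(\sigma,\tau]=\operatorname{ess\,sup}_{P\in\mathcal P}(A^P_\tau-A^P_\sigma)$.*

*Proof.* Choose $(P_j)$ in $\mathcal P$ such that $\sup_j(A^{P_j}_t-A^{P_j}_s)=\operatorname{ess\,sup}_P(A^P_t-A^P_s)$ for all rational $s<t$. Let $dA^n=dA^{P_1}\vee\dots\vee dA^{P_n}$, the supremum in the lattice of measures, and let $\Lambda=\lim_ndA^n$. Then (a) holds. Property (b) holds for rational times, hence for all times by continuity of $A^P$.

For (c) it suffices to show that each $A^n$ is a limit of processes $A^P$, uniformly in time and in probability. Let $V=\sum_{j\le n}A^{P_j}$. Comparing the predictable densities $dA^{P_j}/dV$ gives a predictable partition $(\Gamma_j)_{j\le n}$ with $dA^n=\sum_j\mathbf 1_{\Gamma_j}dA^{P_j}$. Consider the finite measure
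$$\Gamma\mapsto E^Q\Big[(1+V_T)^{-1}\int_0^T\mathbf 1_\Gamma\,dV\Big].$$
In this measure, $(\Gamma_j)$ can be approximated by partitions of the form $\Gamma'_j=\bigcup_iB_{ij}\times(t_i,t_{i+1}]$, with a finite grid $(t_i)$ and $B_{ij}\in\mathcal F_{t_i}$. The model $P$ that follows $P_j$ on $\Gamma_j'$ is obtained by finitely many pastings, and $dA^P=\sum_j\mathbf 1_{\Gamma'_j}dA^{P_j}$. ∎

Define the *explosion time*
$$\rho(v)=\inf\{t\ge v:\Lambda(v,t]=\infty\}\wedge T\in\mathcal S.$$
By (a), $t\mapsto\Lambda(v,t]$ is left-continuous, and it is finite and continuous on $[v,\rho(v))$. It can reach infinity continuously, or jump to infinity just after $\rho(v)$. These two cases have opposite effects.

The next proposition is the key step. It says that large ambiguity allows an expected payoff to be concentrated on a rare event. The proof combines a Hellinger estimate with the usual second moment bound for an average of likelihood ratios.

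**Proposition 5.2.** *Let $P\in\mathcal P$, $0\le\xi\in L^1(P)$ and $\varepsilon>0$. There is $K<\infty$ with the following property. For all $\sigma\le\tau$ in $\mathcal S$, there exist $B\in\mathcal F_\tau$ and $P'\in\mathcal P$, equal to $P$ on $\mathcal F_\sigma$, such that*
$$Q(B)\le\varepsilon,\qquad E^{P'}[\xi\mathbf 1_B]\ge E^P\big[\xi\mathbf 1_{\{\Lambda(\sigma,\tau]>K\}}\big]-\varepsilon.$$

*Proof.* By truncation and scaling we may assume $\xi\le1$. Choose $\delta\in(0,\varepsilon/4]$ such that $P(B)\le\delta$ implies $Q(B)\le\varepsilon$. Then choose $a>0$, $m\in\mathbb N$ and $b>0$ with
$$\delta^{-1/2}e^{-a/8}\le\delta,\qquad e^a/m\le\delta^2,\qquad P(A^P_T>b)\le\delta,$$
and put $K=2(ma+b)$.

*Step 1. Construction of $m$ candidates.* By Proposition 5.1(c), there is $\tilde P\in\mathcal P$ with
$$P\big(A^{\tilde P}_\tau-A^{\tilde P}_\sigma\le K<\Lambda(\sigma,\tau]\big)\le\delta.$$
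The $P$-martingale $Z^{\tilde P}/Z^P$ equals $\mathcal E(M)$, where $M$ is a continuous local $P$-martingale with $\langle M\rangle=\langle H^{\tilde P}-H^P\rangle$. Let $F=\{\langle M\rangle_\tau-\langle M\rangle_\sigma\ge ma\}$. Since $dA^{\tilde P}\le2\,d\langle M\rangle+2\,dA^P$,
$$P\big(\{\Lambda(\sigma,\tau]>K\}\setminus F\big)\le2\delta.\tag{5.1}$$

For $0\le i\le m$, let $s_i=\inf\{t\ge\sigma:\langle M\rangle_t-\langle M\rangle_\sigma\ge ia\}\wedge\tau$. For $1\le i\le m$, put
$$M^i=M^{s_i}-M^{s_{i-1}},\qquad L_i=\mathcal E(M^i)_T,\qquad B_i=\{L_i>1/\delta\}\in\mathcal F_\tau.$$
The measure $P_i=L_i\cdot P=(P\otimes_{s_{i-1}}\tilde P)\otimes_{s_i}P$ belongs to $\mathcal P$ and equals $P$ on $\mathcal F_\sigma$. Markov's inequality gives $P(B_i)\le\delta$, so $Q(B_i)\le\varepsilon$.

*Step 2. On $F$, the model $P_i$ concentrates on $B_i$.* We have $\langle M^i\rangle_T\le a$, with equality on $F$. Since $L_i^{1/2}=\mathcal E(M^i/2)_T\,e^{-\langle M^i\rangle_T/8}$,
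$$P_i(F\setminus B_i)\le\delta^{-1/2}E^P[L_i^{1/2}\mathbf 1_F]\le\delta^{-1/2}e^{-a/8}\le\delta.\tag{5.2}$$

*Step 3. The average of the $P_i$ is close to $P$.* The variables $L_i-1$ are martingale differences under $P$. Also $L_i^2=\mathcal E(2M^i)_T\,e^{\langle M^i\rangle_T}$, so $E^P[L_i^2]\le e^a$. Hence
$$E^P\Big|\frac1m\sum_iL_i-1\Big|\le(e^a/m)^{1/2}\le\delta.$$
Together with (5.2) and (5.1), this gives
$$\frac1m\sum_iE^{P_i}[\xi\mathbf 1_{B_i}]\ge E^P[\xi\mathbf 1_F]-2\delta\ge E^P\big[\xi\mathbf 1_{\{\Lambda(\sigma,\tau]>K\}}\big]-4\delta.$$
One of the pairs $(P_i,B_i)$ is therefore as required. ∎

If the ambiguity is infinite immediately, no regularity of the reward is needed.

**Proposition 5.3.** *Let $\rho\in\mathcal S$ satisfy, almost surely, $\Lambda(\rho,t]=\infty$ for all $t\in(\rho,T]$. Then every admissible family with $R(0)<\infty$ has an optimal stopping time at $\rho$.*

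*Proof.* Let $G=\{R(\rho)>Y(\rho)\}$ and $r=E^Q[R(\rho)\mathbf 1_G]$. On $G$ we have $\rho<T$ and $R(\rho)=R^+(\rho)$. By Proposition 3.1(b), there are $P_k\in\mathcal P_\rho$ and $\tau_k\in\mathcal S_{\rho^+}$ with $E^{P_k}[Y(\tau_k)\mathbf 1_G]\ge r-1/k$. Put $\sigma_k=\tau_1\wedge\dots\wedge\tau_k$. Then $\Lambda(\rho,\sigma_k]=\infty$ on $G$.

For $k=1,2,\ldots$ in turn, apply Proposition 5.2 to $P_k$, to $\xi=Y(\tau_k)\mathbf 1_G$ and to the times $\rho\le\sigma_k$. Intersect the resulting event with $G$. If $\varepsilon$ is small enough at each stage, we obtain $P'_k\in\mathcal P_\rho$ and $B_k\in\mathcal F_{\sigma_k}$, with $B_k\subset G$, such that
$$E^{P'_k}[Y(\tau_k)\mathbf 1_{B_k}]\ge r-2/k,\qquad E^{P'_j}[Y(\tau_j)\mathbf 1_{B_k}]\le2^{-k}\quad\text{for }j<k.$$
The second requirement can be met because the measures $Y(\tau_j)\cdot P_j'$, $j<k$, are finite and absolutely continuous with respect to $Q$.

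The events $N_k=B_k\setminus\bigcup_{l>k}B_l$ are disjoint. Since $(\sigma_k)$ decreases, $N_k\in\mathcal F_{\sigma_k}\subset\mathcal F_{\tau_k}$. We can therefore define a stopping time $\tau^*\in\mathcal S_\rho$ by
$$\tau^*=\rho\ \text{ on }G^c,\qquad\tau^*=\tau_k\ \text{ on }N_k,\qquad\tau^*=T\ \text{ elsewhere}.$$
For every $k$,
$$E^Q\big[\widehat E_\rho[Y(\tau^*)]\mathbf 1_G\big]\ge E^{P'_k}[Y(\tau_k)\mathbf 1_{N_k}]\ge r-2/k-2^{-k}.$$
Hence $\widehat E_\rho[Y(\tau^*)]=R(\rho)$ on $G$. On $G^c$, both sides equal $Y(\rho)$. ∎

**Theorem 5.1** (Existence of an optimal stopping time). *Let $\mathcal P$ be stable with continuous densities, and let $v\in\mathcal S$. The following are equivalent.*

(i) *The family $\{Z^P_{\rho(v)}/Z^P_v:P\in\mathcal P\}$ is uniformly integrable under $Q$.*

(ii) *Every regular reward has an optimal stopping time at $v$.*

(iii) *Every test reward has an optimal stopping time at $v$.*

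*These conditions imply $\Lambda(v,\rho(v)]<\infty$.*

*Proof.* Write $\rho=\rho(v)$ and $G=\{\Lambda(v,\rho]=\infty\}$. By stability, the family in (i) is $\{Z^P_\rho:P\in\mathcal P_v\}$. Clearly (ii) implies (iii).

*Step 1. Condition (i) implies $Q(G)=0$ and (ii).* Apply Proposition 5.2 with $P=Q$ and $\xi=1$. For each $\varepsilon>0$ it gives $B\in\mathcal F_\rho$ and $P'\in\mathcal P_v$ with $Q(B)\le\varepsilon$ and $P'(B)\ge Q(G)-\varepsilon$. By (i), $Q(G)=0$. It follows that $\Lambda(\rho,t]=\infty$ for all $t\in(\rho,T]$.

Let $Y$ be regular. Proposition 5.3 gives a stopping time $\tau^*$ that is optimal at $\rho$. By (i), every countable concatenation on $[v,\rho]$ has mass one. It then lies in $\overline{\mathcal P}$, so $Y$ is USCE under it. Proposition 4.1 gives $\widehat E_v[R(\theta)]=R(v)$ for $\theta=U(v)\wedge\rho$. Set
$$\tau=U(v)\mathbf 1_{\{U(v)<\rho\}}+\tau^*\mathbf 1_{\{U(v)\ge\rho\}}.$$
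Then $\widehat E_\theta[Y(\tau)]=R(\theta)$, and $\tau$ is optimal at $v$ by Proposition 3.1(a).

In the remaining steps we assume that (i) fails, and construct a test reward with no optimal stopping time at $v$.

*Step 2. Localization.* Let $\gamma_n=\inf\{t\ge v:\Lambda(v,t]\ge n\}\wedge T$. Then $\gamma_0=v$, $\gamma_n\le\rho$ and $\Lambda(v,\gamma_n]\le n$, with $\Lambda(v,\gamma_n]=n$ on $G$. For $P\in\mathcal P_v$ we have $A^P_{\gamma_n}\le n$. Hence $E^Q[(Z^P_{\gamma_n})^2]\le e^n$ and $E^Q[1/Z^P_{\gamma_n}]\le e^n$. By the Cauchy–Schwarz inequality,
$$E^P[\eta]^2\le e^nE^Q[\eta^2],\qquad Q(B)^2\le e^nP(B)\tag{5.3}$$
for all $P\in\mathcal P_v$, all bounded $\mathcal F_{\gamma_n}$-measurable $\eta$, and all $B\in\mathcal F_{\gamma_n}$.

*Step 3. There are $\delta>0$, integers $0=n_0<n_1<\cdots$ and decreasing events $C_k\in\mathcal F_{\gamma_{n_k}}$ such that*
$$Q(C_k)\to0,\qquad\sup_{P\in\mathcal P_v}P(C_k)\ge\delta\quad\text{for all }k.$$

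Suppose first that $Q(G)=0$. Take $n_k=k$ and $C_k=\{\gamma_k<\rho\}$, so that $Q(C_k)\to0$. If $B\in\mathcal F_\rho$, then $B\setminus C_k\in\mathcal F_{\gamma_k}$, and (5.3) gives
$$P(B)\le P(C_k)+(e^kQ(B))^{1/2},\qquad P\in\mathcal P_v.$$
Since (i) fails, the decreasing sequence $\sup_{P\in\mathcal P_v}P(C_k)$ cannot tend to zero.

Suppose now that $Q(G)=2\delta>0$. Start from $C_0=\Omega$ and $P_0=Q$. Assume that $n_k$, $C_k$ and $P_k\in\mathcal P_v$ have been found, with $P_k(G\cap C_k)>\delta$. Apply Proposition 5.2 to $P_k$ and $\xi=\mathbf 1_{G\cap C_k}$, with
$$0<\varepsilon<\min\{1/(k+1),\ P_k(G\cap C_k)-\delta\}.$$
Use the times $v\le\gamma_{n_{k+1}}$, where $n_{k+1}>K\vee n_k$. We obtain $P_{k+1}\in\mathcal P_v$ and an event $B$. Then $C_{k+1}=C_k\cap B$ satisfies $Q(C_{k+1})\le1/(k+1)$ and $P_{k+1}(G\cap C_{k+1})>\delta$.

*Step 4. The reward.* Put $\sigma_k=\gamma_{n_k}$, and let $x_k$ be the decreasing limit of $\widehat E_{\sigma_k}[\mathbf 1_{C_m}]$ as $m\to\infty$. Then $0\le x_k\le\mathbf 1_{C_k}\to0$ and $E^Q[x_0]\ge\delta$.

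For fixed $k$, let $y_m=\widehat E_{\sigma_{k+1}}[\mathbf 1_{C_m}]-x_{k+1}$, which decreases to $0$. We have
$$x_k\le\widehat E_{\sigma_k}[x_{k+1}]+\widehat E_{\sigma_k}[y_m].$$
The last term tends to zero in $L^1(Q)$, by Proposition 3.1(b) and (5.3). So Proposition 3.4 provides a test reward with $E^Q[R(v)]>0$.

Suppose that $\tau$ is optimal at $v$ for this reward. Then $\sup_{P\in\mathcal P_v}E^P[Y(\tau)]=E^Q[R(v)]$, while $E^P[R(\tau)]\le E^Q[R(v)]$ for $P\in\mathcal P_v$. Therefore
$$\inf_{P\in\mathcal P_v}E^P[R(\tau)-Y(\tau)]=0.$$
By the second inequality in (5.3), the event $\{\tau=\sigma_k,\ R(\tau)-Y(\tau)>c\}$ is null for all $k$ and all $c>0$. Thus $R(\tau)=Y(\tau)$ on $\bigcup_k\{\tau=\sigma_k\}$, which contains $\{Y(\tau)>0\}$. Proposition 3.4 forces $Y(\tau)=0$, which contradicts $E^Q[R(v)]>0$. ∎

We call a stable class with continuous densities *conic* if $\mathcal E(cH^P)_\tau\cdot Q\in\mathcal P$ whenever $P\in\mathcal P$, $c>0$, $\tau\in\mathcal S$ and $A^P_\tau$ is bounded.

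The main example is the class of equivalent local martingale measures of a local $Q$-martingale $X$, in a filtration whose martingales are all continuous. Indeed, $P\sim Q$ belongs to this class exactly when $\langle H^P,X\rangle=0$.

**Theorem 5.2** (Incomplete markets). *Let $\mathcal P$ be conic.*

(a) *Every admissible family that is USCE under $Q$ and has $R(0)<\infty$ admits an optimal stopping time at every $v\in\mathcal S$.*

(b) *If $\mathcal P\ne\{Q\}$, then $\mathcal P$ is not countably consistent. Hence $Y(U(0))=0<R(0)$ for some test reward.*

*Proof.* (a) By localization, $\Lambda(s,t]\ge c^2(A^P_t-A^P_s)$ for all $c>0$. So each $A^P$ is constant on $[v,\rho(v)]$, and $Z^P_{\rho(v)}=Z^P_v$. Condition (i) of Theorem 5.1 holds, and $Q$ is the only concatenation on $[v,\rho(v)]$. Step 1 of that proof therefore applies under the present assumptions on $Y$.

(b) Take $P\neq Q$ in $\mathcal P$ and $a>0$ with $Q(A^P_T>a)>0$. Put
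$$s_n=\inf\{t:A^P_t\ge a(1-1/n)\}\wedge T,\qquad\psi=\sum_{n\ge1}n\mathbf 1_{(s_n,s_{n+1}]}.$$
The class $\mathcal P'=\{P'\in\mathcal P:dA^{P'}\le\psi^2dA^P\}$ is stable. It contains $Q$ and the measures $\mathcal E(\int\psi\,dH^P)_{s_n}\cdot Q$. Its accumulated ambiguity is therefore $\Lambda'(s,t]=\int_s^t\psi^2dA^P$.

On $\{A^P_T>a\}$ we have $\Lambda'(s_n,s_{n+1}]=an/(n+1)$. On this event the explosion time of $\mathcal P'$ is $\rho'=\lim_ns_n$, and $\Lambda'(0,\rho']=\infty$. By Theorem 5.1, some test reward has no optimal stopping time for $\mathcal P'$. By Theorem 4.1, some countable concatenation of $\mathcal P'$ loses mass, and it is also a concatenation of $\mathcal P$. ∎

**Remark 5.1** (Drift uncertainty). Let the filtration be generated by a Brownian motion $W$ on $[0,1]$, and let $k:[0,1]\to[0,\infty]$ be Borel. Let $\mathcal P$ consist of the equivalent probabilities with density $\mathcal E(\int\theta\,dW)_1$, where $|\theta_t|\le k(t)$. Then $\Lambda(s,t]=\int_s^tk^2$. By Theorem 5.1, all regular rewards have an optimal stopping time at $0$ if and only if $\int_0^{\rho(0)}k^2<\infty$. Three cases are worth noting.

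- If $k(t)=1/(1-t)$, some test reward has no optimal stopping time.
- If $k\equiv\infty$, the class is conic. Every regular reward has an optimal stopping time, but $U(0)$ can fail.
- If $k(t)=1/t$, the densities are not uniformly integrable, by Proposition 5.2, yet $U(v)$ is optimal for every regular reward. Indeed, in (2.2) either all $\sigma_n$ vanish or some $\sigma_n$ is almost surely positive. In the latter case $E^Q[(D_m/D_n)^2\mid\mathcal F_{\sigma_n}]\le e^{1/\sigma_n}$ for $m\ge n$, so no mass is lost.

**Remark 5.2.** With jumps, even the class of all equivalent measures may admit no optimal stopping time. Let $T=1$, let $\zeta$ be uniform on $(0,1)$, and take the filtration generated by $\mathbf 1_{\{\zeta\le t\}}$. The reward $Y_t=t\mathbf 1_{\{t<\zeta\}}$ is regular because $\zeta$ is totally inaccessible. Every stopping time satisfies $\tau\wedge\zeta=s\wedge\zeta$ for a constant $s\in[0,1]$. Hence $\widehat E[Y(\tau)]=s\mathbf 1_{\{s<1\}}<1=R(0)$. We do not give a counterpart of Theorem 5.1 for discontinuous densities.

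## 6. Existence of optimal models

We return to an arbitrary class $\mathcal P$, with no stability, convexity, closedness or continuity assumed. We use James' theorem [12]: a bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it. We also use the Dunford–Pettis theorem: a subset of $L^1(Q)$ is relatively weakly compact if and only if it is uniformly integrable.

**Proposition 6.1.** *Let $\mathcal P$ be stable and weakly compact, and let $Y$ be regular. Let $(t_j)_{j\ge1}$ enumerate the dyadic multiples of $T$ in $[0,T]$, and put*
$$\mathcal O(v)=\{P\in\mathcal P:E^P[Y(U(v))\mid\mathcal F_v]=R(v)\}.$$
*Then $\bigcap_{v\in\mathcal S}\mathcal O(v)=\bigcap_j\mathcal O(t_j)\ne\emptyset$.*

*Proof. Step 1. Each $\mathcal O(v)$ is weakly closed and non-empty.* Since $E^P[Y(U(v))\mid\mathcal F_v]\le R(v)$, we have
$$\mathcal O(v)=\{P\in\mathcal P:E^P[R(v)]\le E^P[Y(U(v))]\}.\tag{6.1}$$
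The left side of this inequality is weakly lower semicontinuous in $P$, and the right side is weakly continuous. So $\mathcal O(v)$ is weakly closed.

The densities are uniformly integrable, so $\mathcal P$ is countably consistent and $U(v)$ is optimal by Theorem 4.1. Let $P$ maximize $E^P[Y(U(v))]$ over $\mathcal P$. Then
$$E^P[Y(U(v))]=\widehat E\big[\widehat E_v[Y(U(v))]\big]=\widehat E[R(v)]\ge E^P[R(v)],$$
and $P\in\mathcal O(v)$.

*Step 2. Finite intersections.* We show by induction on $m$ that $\bigcap_{i\le m}\mathcal O(r_i)\neq\emptyset$ for deterministic $r_1<\dots<r_m$. Take $P\in\mathcal O(r_1)$ and $P'\in\bigcap_{i\ge2}\mathcal O(r_i)$. Put $u=U(r_1)$ and $P''=P\otimes_uP'$. Since $P''=P$ on $\mathcal F_u$, we have $P''\in\mathcal O(r_1)$.

Let $t=r_i$ with $i\ge2$. On $\{u\le t\}$, the conditional expectations of $P''$ and $P'$ given $\mathcal F_t$ coincide, so the identity defining $\mathcal O(t)$ holds there. On $\{t<u\}$ we have $U(t)=u$ by Proposition 3.3(d), and hence
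$$E^{P''}[Y(U(t))\mid\mathcal F_t]=E^P[Y(u)\mid\mathcal F_{t\wedge u}].$$
The right side is at most $R(t\wedge u)$ everywhere, and its $P$-expectation is $E^P[R(r_1)]\ge E^P[R(t\wedge u)]$. It therefore equals $R(t\wedge u)$, and $P''\in\mathcal O(t)$.

By compactness, $\bigcap_j\mathcal O(t_j)\ne\emptyset$.

*Step 3. From dyadic times to all stopping times.* Let $P\in\bigcap_j\mathcal O(t_j)$ and $v\in\mathcal S$. Let $v_n\downarrow v$ be the dyadic approximations of $v$ from above. By Proposition 3.3(d), $P\in\mathcal O(v_n)$ and
$$R(v_n)=E^P[Y(U(v))\mid\mathcal F_{v_n}]\quad\text{on }\{v_n\le U(v)\}.$$
On $\{v<U(v)\}$ this holds for all large $n$, and $R(v)=R^+(v)$ by (3.1). Proposition 3.1(c) then gives $R(v)\le E^P[Y(U(v))\mid\mathcal F_v]$ on that event. On $\{v=U(v)\}$, both sides equal $Y(v)$. Thus $P\in\mathcal O(v)$. ∎

We can now state the main result.

**Theorem 6.1** (Existence of an optimal model). *For any class $\mathcal P$ as in Section 2, the following are equivalent.*

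(i) *$\mathcal P$ is consistent, and for every $\xi\in L^\infty$ the supremum of $E^P[\xi]$ over $P\in\mathcal P$ is attained.*

(ii) *For every bounded regular reward there is $P^*\in\mathcal P$ such that*
$$R(v)=E^{P^*}[Y(U(v))\mid\mathcal F_v]\quad\text{for every }v\in\mathcal S.\tag{6.2}$$

(iii) *For every test reward there are $P^*\in\mathcal P$ and stopping times $\tau_v\in\mathcal S_v$ such that $R(v)=E^{P^*}[Y(\tau_v)\mid\mathcal F_v]$ for every $v\in\mathcal S$.*

*Under these conditions, $\overline{\mathcal P}$ is a stable, weakly compact class of measures equivalent to $Q$, and every regular reward satisfies (6.2) for some $P^*\in\overline{\mathcal P}$.*

*In particular, if $\mathcal P$ is closed and convex, then every regular reward satisfies (6.2) for some $P^*\in\mathcal P$ if and only if $\mathcal P$ is stable and weakly compact.*

*Proof. Step 1. Consequences of (i).* By James' theorem, $\overline{\mathcal P}$ is weakly compact. Suppose that $P(B)=0$ for some $P\in\overline{\mathcal P}$. Then $\widehat E[-\mathbf 1_B]=0$. This supremum is attained by a measure equivalent to $Q$, so $Q(B)=0$.

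Thus all members of $\overline{\mathcal P}$ are equivalent to $Q$, and $\overline{\mathcal P}$ is stable by Proposition 3.2. By (2.1), the classes $\mathcal P$ and $\overline{\mathcal P}$ have the same regular rewards and the same value families. Proposition 6.1, applied to $\overline{\mathcal P}$, gives (6.2) for every regular reward with some $P^*\in\overline{\mathcal P}$.

*Step 2. Condition (i) implies (ii).* Let $Y$ be bounded and regular, and put
$$\xi=\sum_{j\ge1}2^{-j}\big(Y(U(t_j))-R(t_j)\big)\in L^\infty.$$
Each term has non-positive expectation under every $P\in\overline{\mathcal P}$. By Step 1, all these expectations vanish for some $P\in\overline{\mathcal P}$, so $\widehat E[\xi]=0$. By (i), there is $P^*\in\mathcal P$ with $E^{P^*}[\xi]=0$. By (6.1), this model lies in every $\mathcal O(t_j)$. Proposition 6.1 then gives (6.2).

Clearly (ii) implies (iii).

*Step 3. Condition (iii) implies (i).* For bounded $\xi\ge0$, the test reward $Y_t=\xi\mathbf 1_{\{t=T\}}$ satisfies $Y(\tau)\le\xi$ and $R(v)=\widehat E_v[\xi]$. Applying (iii), and adding constants, we find for every $\xi\in L^\infty$ a model $P_\xi\in\mathcal P$ with
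$$E^{P_\xi}[\xi\mid\mathcal F_v]=\widehat E_v[\xi]\quad\text{for all }v\in\mathcal S.\tag{6.3}$$
The case $v=0$ is the attainment property.

To prove consistency, fix $v$ and $\xi$. Put $\eta=\widehat E_v[\xi]$ and $\xi_\varepsilon=(1-\varepsilon)\eta+\varepsilon\xi$, where $0<\varepsilon<1$. Then $\widehat E_v[\xi_\varepsilon]=\eta$. For $P=P_{\xi_\varepsilon}$, equation (6.3) at time $v$ gives $E^P[\xi\mid\mathcal F_v]=\eta$. Using (6.3) at time $0$, we get
$$\widehat E[\xi]\ge E^P[\xi]=E^P[\xi_\varepsilon]=\widehat E[\xi_\varepsilon].$$
Letting $\varepsilon\downarrow0$ gives $\widehat E[\xi]\ge\widehat E[\eta]$. By Proposition 3.2, $\mathcal P$ is consistent.

Finally, a stable and weakly compact class satisfies (i). Since a closed convex class equals $\overline{\mathcal P}$, the last assertion follows from Step 1 and the equivalence. ∎

**Remark 6.1** (Comparison with [1]). Each of the two structural hypotheses of [1, Theorem 5.2] implies $\mathcal P=\{Q\}$.

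The first is that the set of density processes is closed under convex combinations with $\mathcal F$-measurable weights. Combining $Z^P$ and $1$ with the weight $\mathbf 1_{\{Z^P_T>1\}}$ shows that $Z^P_T\vee1$ has mean one. Hence $P=Q$.

The second is that the stochastic logarithms of the densities form a closed space $\mathcal H$ of square-integrable martingales, stable under sums and stochastic integration. For $H\in\mathcal H$, the process $\mathcal E(cH)$ is then positive for all real $c$, so $H$ is continuous. It follows that $\mathcal P$ is conic. Suppose that $\mathcal P\ne\{Q\}$. Theorem 5.2(b) gives a concatenation and an $\varepsilon\in(0,1)$ with $E^Q[D_\infty]<1-\varepsilon$. Stop the density process of $D_n\cdot Q$ when it hits $\varepsilon$, and let $K^n\in\mathcal H$ be its stochastic logarithm. Then $K^n$ is $K^{n+1}$ stopped at $\sigma_n$. Taking logarithms and expectations gives $E^Q[\langle K^n\rangle_T]\le2\log(1/\varepsilon)$. So $K^n$ converges in $L^2$ to some $K\in\mathcal H$. But $\mathcal E(K)_T\le D_\infty+\varepsilon$ has mean less than one, a contradiction.

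The moment assumption in [1] implies (2.3). Thus, for trivial $\mathcal F_0$, [1, Theorem 5.2] is contained in the case $\mathcal P=\{Q\}$ of Theorem 6.1. Its further conclusion that every model is optimal cannot extend to a larger class: take $Y_t=\mathbf 1_B\mathbf 1_{\{t=T\}}$ with $P(B)\neq Q(B)$.

**Remark 6.2.** In Theorem 6.1, condition (2.3) cannot be weakened to $R(0)<\infty$. Let $\Omega=\{1,2,\ldots\}$ and $Q(\{n\})=2^{-n}$, with $\mathcal F_t$ trivial for $t<T$. Let $\mathcal P$ be the set of countable mixtures of $Q$ and the measures $P_n=(1-1/n)Q+\delta_n/n$, $n\ge2$. This class is convex, compact and stable.

Take $Y_t(n)=(n-1)\mathbf 1_{\{t=T\}}$, which is USCE under every model. Then $E^Q[Y_T]=1$ and $E^{P_n}[Y_T]=2(1-1/n)$. So $R(0)=2$, and no model attains this value.
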